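# The Value of a Chatting Bit: Newton Polyhedra and the Kakeya Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors can shorten their messages to a fusion center by first chatting on a channel that the center cannot hear. We study the number of uplink bits saved per chatting bit. Codes have fixed rate and blocklength 1, chatting is interactive and broadcast, and the source density is bounded below on a cube. The distortion tends to zero first, and the chatting rate then grows.

For scalar sensors, we determine this value for every analytic computation, scalar or vector valued, in which each observation enters some component with nonvanishing derivative. It equals $\nu/(1+\nu)$, where $\nu$ is the Newton distance of an explicit polyhedron. The values that occur are exactly the rationals in $[0,1]$.

For vector sensors, the question contains the Kakeya problem. For a two-sensor dead-reckoning computation in $\mathbb R^d$, the value is exactly the reciprocal of the Kakeya maximal exponent. It therefore equals $1/d$ if and only if the Kakeya maximal function conjecture holds in $\mathbb R^d$. In the plane, $R_c$ chatting bits save $\frac12R_c+\frac12\log R_c+O(1)$ uplink bits, and a Besicovitch set serves as the chatting codebook.

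**Index Terms**—distributed source coding, high-resolution quantization, Kakeya maximal function, Newton polyhedron, sensor networks

## I. Introduction

When several sensors report to a fusion center that wants a function of their observations, the designer must decide whether they should also talk to one another. Sun and Goyal [1] call this *chatting* and analyze it at blocklength 1 and high resolution. Links between sensors are often cheaper than the uplink, so the decision turns on how many uplink bits a chatting bit saves. For fixed-rate quantization it saves at most one [2]. The theory in [1] optimizes the quantizers for given chatting messages, under conditions that let the center reconstruct those messages. It leaves their systematic design open.

Large savings can come from messages that the center never reconstructs. To compute $X_1+X_2$, Sensor 1 can pass its last $R_c$ digits to Sensor 2, which adds them to its own observation. These digits then disappear from the uplink. For a nonlinear computation, the right correction depends on where the observations lie. Part of the chat must be spent on locating them, and that part saves nothing. The problem is to find how small it can be.

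This paper makes two contributions, both for fixed-rate codes with broadcast chatting at vanishing distortion. The first is a formula for scalar sensors. It covers every analytic computation satisfying a monotonicity condition, comes with an explicit protocol, and has a converse over all interactive protocols. The second shows what changes when sensors observe vectors. For one quadratic computation with two sensors, the value of chatting is the reciprocal of the best exponent in the Kakeya maximal inequality. This identity is unconditional, and we do not settle the associated conjecture. It shows that a formula for general vector sensors would decide that conjecture in every dimension.

Section II reviews earlier work and sets up the model. Section III treats scalar sensors, and Section IV treats the dead-reckoning network. The two converses are proved in the appendices.

## II. Preliminaries

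### A. Previous Work

Chatting in functional quantization was introduced in [2] and developed in [1]. For long blocks, cooperating encoders were studied by Kaspi and Berger [3] and by Sefidgaran and Tchamkerten [4]. The latter also exploit cooperation messages that the receiver does not decode. Abelson [5] bounded communication by ranks of derivative matrices. Our normal form is of the kind used in web geometry, whose invariants also govern discretized expansion problems [6].

The Newton distance comes from oscillatory integrals [7], and Newton polytopes describe the bounds of Tao and Wright [8] for averages along curves. Our scalar converse resembles the method of refinements [8], [9]. It borrows Wolff's two-ends selection [10] and Erdős's argument for finding product configurations in dense sets [11].

Kakeya problems have met information theory before. Finite-field Kakeya sets are tied to randomness mergers [12], and the arithmetic Kakeya conjecture has an entropy form [13]. Here the Euclidean maximal exponent [14] appears as the operational value of a coding problem.

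### B. Network Model

Logarithms are to base 2. Sensor $n\in\{1,\dots,N\}$ observes $X_n\in[0,1]^{d_n}$, and $\bar d=\sum_n d_n$. The vector $X$ has a density bounded below by a positive constant on $[0,1]^{\bar d}$. The observations may be dependent. The computation $g$ takes values in a Euclidean space, is Lipschitz, and for some $c_g>0$ satisfies

$$|g(x)-g(x')|\ge c_g|x-x'|\quad\text{if $x$ and $x'$ differ at only one sensor.}\tag{1}$$

A code is deterministic and has two phases.

1. The sensors broadcast at most $R_c$ bits to one another. The bits so far determine the next speaker, and each bit is counted once. For each value $t$ of the transcript $T$, the set $\{T=t\}$ is a *box*, meaning a product of $N$ arbitrary measurable sets called its *sides*.
2. Sensor $n$ sends a binary string $M_n=M_n(X_n,T)$. The lengths may depend on $T$, as codebook sizes do in [1]. They must sum to $R$, and the concatenation must determine $M=(M_1,\dots,M_N)$. The center outputs $\hat g(M)$.

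In particular, $M$ takes at most $2^R$ values. Let $R(\delta,R_c)$ be the least $R$ for which $\mathrm E|g(X)-\hat g(M)|^2\le\delta^2$ is possible.

**Definition 1.** The *saving* and the *value of a chatting bit* are

$$S(R_c)=\limsup_{\delta\to0}\,[R(\delta,0)-R(\delta,R_c)],\qquad V=\limsup_{R_c\to\infty}\frac{S(R_c)}{R_c}.$$

The value is a break-even price. If a chatting bit costs $\alpha_c$ uplink bits, the net gain $S(R_c)-\alpha_cR_c$ is unbounded above when $\alpha_c<V$ and bounded above when $\alpha_c>V$.

### C. Discretization

Fix a cube $Q\subseteq[0,1]^{\bar d}$ and $0<\eta\le1/(100N)$.

**Lemma 1.** There is a constant $A$ with the following property. For small $\delta$ and any code of distortion at most $\delta^2$, there is a cubic grid in $Q$ with $h\asymp1/\delta$ points per axis, $h$ a power of 2, and spacing greater than $2A\delta/c_g$. All but a fraction $\eta^2$ of its points are *good*, meaning that their reconstruction error is at most $A\delta$.

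*Proof:* For large $A$, Markov's inequality and the lower bound on the density show that bad points occupy at most a fraction $\eta^2$ of $Q$. Divide $Q$ into $h^{\bar d}$ equal cubes, with $h$ as large as the spacing condition allows. Put a grid point at the same random position in each cube and average over that position. ∎

By (1), two good grid points that differ at only one sensor have different messages $M$.

**Lemma 2.** Suppose disjoint boxes, each with a constant transcript, cover all but a fraction $N\eta$ of this grid. By discarding some and shrinking the others, we can arrange that:

- the remaining boxes cover at least a fraction $1-4N\eta$ of the grid;
- each has a fraction at most $2\eta$ of bad points;
- each side keeps at least half its points, and its sensor's encoder is injective on it.

*Proof:* Discard the boxes whose bad fraction exceeds $\eta$. They cover at most a fraction $\eta$ of the grid. In each other box, delete every value $x_n$ whose slice is at least half bad. This removes at most a fraction $2\eta$ of each side, which gives the stated proportions.

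The original slices of two surviving values have a common position at which both are good. The other sensors send the same messages at these two points, so Sensor $n$ must send different ones. ∎

Apply the lemmas to the transcript boxes. A remaining point is determined by $(T,M)$, so $2^{R+R_c}\ge h^{\bar d}/2$. Together with uniform quantization, this gives

$$R(\delta,0)=\bar d\log(1/\delta)+O(1),\qquad 0\le S(R_c)\le R_c+O(1).\tag{2}$$

If $T$ is a function of $M$, as under conditions C1–C4 of [1], the same count gives $2^R\ge h^{\bar d}/2$. Under our assumptions, such codes save only a bounded number of bits.

## III. Performance and Design of Scalar Networks

In this section every $d_n=1$, and we assume:

- **A1.** The map $g$ is real analytic on a neighborhood of $[0,1]^N$.
- **A2.** For each $n$, some component $g^{(n)}$ of $g$ has $\partial_ng^{(n)}\ne0$ throughout $[0,1]^N$.

These conditions imply (1). Given a base point $x$, we measure an observation $y_n$ by the change that it alone causes:

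$$\xi_n=g^{(n)}(x_1,\dots,x_{n-1},y_n,x_{n+1},\dots,x_N)-g^{(n)}(x).$$

Call $\xi_n$ the *normal coordinate* of $y_n$ at $x$. By A2 we can solve for $y_n=\psi_n(x,\xi_n)$, with $\psi_n(x,0)=x_n$.

**Definition 2.** The *normal form* of $g$ is

$$G(x,\xi)=g\big(\psi_1(x,\xi_1),\dots,\psi_N(x,\xi_N)\big)=\sum_{\alpha\in\mathbb N^N}a_\alpha(x)\,\xi^\alpha.\tag{3}$$

It is analytic near $[0,1]^N\times\{0\}$. A *basis* is a list of $N$ scalar components of coefficients $a_{\alpha^1},\dots,a_{\alpha^N}$ whose Jacobian determinant in $x$ is not identically zero. Its *degree* is $\beta=\alpha^1+\dots+\alpha^N$.

The *Newton polyhedron* is the convex hull of the sets $\beta+\mathbb R_{\ge0}^N$ over all bases. The *Newton distance* $\nu$ is the least number for which $(\nu,\dots,\nu)$ lies in this polyhedron. If there is no basis, $\nu=\infty$.

By Dickson's lemma, the set $\mathcal B$ of coordinatewise minimal degrees is finite. A finite $\nu$ is therefore rational, and linear programming duality gives

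$$\nu=\max_{k\ge0,\ \sum_nk_n=1}\ \min_{\beta\in\mathcal B}\ \beta\cdot k.\tag{4}$$

**Theorem 1.** For scalar sensors and $g$ satisfying A1–A2,

$$V=\lim_{R_c\to\infty}\frac{S(R_c)}{R_c}=\frac{\nu}{1+\nu},$$

where the right side is 1 if $\nu=\infty$.

*Proof:* Section III-A gives the code, and Appendix A gives the converse. ∎

### A. Quantizer and Chatting Design

The sensors first locate their observations coarsely. They then agree on a perturbation that leaves $g$ almost unchanged and moves each observation close to a coarse lattice.

There is nothing to prove if $\nu=0$. If $\nu=\infty$, read $\nu$ below as an arbitrarily large finite number. Choose a probability vector $k$ with $\beta\cdot k\ge\nu$ for every basis. Fix $\eta>0$ and an integer $q\ge\nu/\eta$. Let $b$ be large, and let the step $\epsilon$ be small in terms of $b$. Constants below do not depend on $b$, $\epsilon$ or the observations.

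*1) Location.* Sensor $n$ divides $[0,1]$ into intervals of length $w_n=2^{-\lceil(k_n+\eta)b\rceil}$ and announces the one containing $X_n$. This takes at most $(1+N\eta)b+N$ bits in all.

Let $x$ be the vector of interval centers, and let $\xi_n=O(w_n)$ be the normal coordinate of $X_n$ at $x$. For any public $v\in\mathbb R^N$, Sensor $n$ can compute

$$u_n(v)=\nabla_x\psi_n(x,\xi_n)\cdot v=v_n+O(2^{-\eta b}|v|).\tag{5}$$

Define a public norm by

$$\|v\|^2=v^{\mathsf T}\Phi v=\sum_{|\alpha|\le q}w^{2\alpha}|Da_\alpha(x)v|^2+2^{-2\nu b}|v|^2.$$

Differentiating (3) in $x$ gives

$$Dg(X)\,u(v)=\sum_\alpha\xi^\alpha Da_\alpha(x)v=O(\|v\|),\tag{6}$$

because the terms with $|\alpha|>q$ sum to $O(2^{-\nu b}|v|)$.

*2) Bit allocation.* We have $\Phi=W^{\mathsf T}W$, where $W$ stacks the matrices $w^\alpha Da_\alpha(x)$ and $2^{-\nu b}I$. Every $N\times N$ minor of $W$ is $O(2^{-\nu b})$. This is clear if the minor uses a row of the last block. Otherwise it either vanishes or comes from a basis, in which case it carries a factor $w^\beta\le2^{-\nu b}$. The Cauchy–Binet formula gives $\det\Phi=O(2^{-2\nu b})$.

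Apply Cholesky factorization to $\Phi^{-1}$, always pivoting on the largest diagonal entry, and number the sensors in pivot order. This gives

$$\Phi^{-1}=\sum_n\sigma_n^2z^n(z^n)^{\mathsf T},\qquad z^n_n=1,\quad |z^n_j|\le1,\quad z^n_j=0\ \text{ for }j<n.$$

Here $1/\sigma_n=\|z^n\|=O(1)$ and $\prod_n\sigma_n=(\det\Phi)^{-1/2}\ge c2^{\nu b}$. Hence there are integers $f_n\ge0$, determined by $x$, such that

$$\sum_nf_n=\lfloor\nu b\rfloor,\qquad 2^{f_n}\|z^n\|=O(1).\tag{7}$$

*3) Rounding.* Start with $v=0$. At any moment, let $r_n$ be the signed offset of $X_n/\epsilon+u_n(v)$ from the nearest multiple of $2^{f_n}$. Put $P=\lceil2\nu/\eta\rceil$ and $\rho_i=2^{(P-i)\eta b/2}$.

In round $i=0,\dots,P-1$, the sensors speak in order. Sensor $n$ truncates its current $r_n$ toward zero to a multiple $\hat r_n$ of $\rho_{i+1}/2$ and announces it. Everyone then replaces $v$ by $v-\hat r_nz^n$.

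We claim that all $|r_n|\le\rho_i$ at the start of round $i$. This holds for $i=0$. If it holds for $i$, then all offsets stay $O(\rho_i)$ through the $N$ updates of that round. By (5), Sensor $n$'s own update leaves

$$|r_n|\le\rho_{i+1}/2+O(2^{-\eta b}\rho_i).$$

Later updates in the round do not change $v_n$, so they add only $O(2^{-\eta b}\rho_i)$. The total is at most $\rho_{i+1}$ for large $b$, which proves the claim.

At the end, every $|r_n|\le1$. Since $|\hat r_n|\le2^{f_n}$ in each round, (7) gives $\|v\|=O(1)$. The number of bits announced by Sensor $n$ in these rounds is at most

$$\sum_{i<P}\left(\log^+\frac{\min(2^{f_n},\rho_i)}{\rho_{i+1}}+O(1)\right)=f_n+O(1).$$

*4) Uplink.* Sensor $n$ sends the point $\hat X_n\in\epsilon2^{f_n}\mathbb Z$ nearest to $X_n+\epsilon u_n(v)$, using $\lceil\log(4/\epsilon)\rceil-f_n$ bits. A header of $O(\log b)$ bits lists the $f_n$. The center outputs $g(\hat X)$. By (6), its error at every input is at most

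$$\epsilon|Dg(X)u(v)|+O(\epsilon)+O(\epsilon^22^{2\nu b})=O(\epsilon).$$

Take $\epsilon$ to be a small constant times $\delta$. By (2), the code saves $\nu b-O(\log b)$ bits using $(1+\nu+N\eta)b+O(1)$ chatting bits. Letting $b\to\infty$ and then $\eta\to0$ gives $\liminf S(R_c)/R_c\ge\nu/(1+\nu)$.

### B. Examples and Possible Values

*A shared nonlinearity.* For $N\ge2$, let

$$g(x)=x_N+\sum_{n<N}(x_n+x_Nx_n^2).$$

At $\xi_N=0$, the normal form is $g(x)+\sum_{n<N}\xi_n$. Every nonconstant coefficient other than $g$ therefore has $\alpha_N\ge1$, and every basis has $\beta_N\ge N-1$.

The coefficient of $\xi_n\xi_N$ is $\partial_n\partial_Ng/(\partial_ng\,\partial_Ng)$, whose differential at the origin is $2\,dx_n$. These coefficients and $g$ form a basis of degree $(1,\dots,1,N-1)$. Thus $\nu=N-1$ and $V=1-1/N$.

*Objects with a common velocity.* Let separate sensors observe $\theta_1,\dots,\theta_b$, $\tau_1,\dots,\tau_a$, and $y_{ij}$ for $1\le i\le a$, $0\le j\le b$. Put $\theta_0=1$. The center wants $\theta_1,\dots,\theta_b$ and all $y_{ij}+\tau_i\theta_j$.

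The normal coordinates can be taken to be ordinary increments. Every nonconstant coefficient is then either a component of $g$ or some $\tau_i$, the latter multiplying the increment of some $\theta_j$. The vector field $\partial_{\tau_i}-\sum_j\theta_j\partial_{y_{ij}}$ annihilates all these functions except $\tau_i$. A basis must therefore contain every $\tau_i$, so its degrees in the $\theta_j$ sum to at least $a$.

Conversely, for each $j\ge1$, the components of $g$ together with the $\tau_i$ give a basis of degree $a$ in $\theta_j$ and zero elsewhere. Averaging over $j$ gives

$$\nu=a/b,\qquad V=a/(a+b).\tag{8}$$

**Corollary 1.** For scalar sensors under A1–A2, the possible values of $V$ are exactly the rationals in $[0,1]$.

*Proof:* Rationality follows from (4). The identity map has $\nu=0$, the sum $x_1+x_2$ has $\nu=\infty$, and (8) gives the other values. ∎

## IV. Dead-Reckoning Computation

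We now take the last example with one object and group its observations into two sensors.

### A. Problem Model

Let $d\ge2$. Sensor 1 observes a heading $\theta\in[0,1]^{d-1}$ and an elapsed time $\tau\in[0,1]$. Sensor 2 observes a starting position $y\in[0,1]^d$. With $\bar\theta=(1,\theta)$, the center wants the heading and the current position:

$$g(\theta,\tau;y)=(\theta,\ y+\tau\bar\theta).\tag{9}$$

Condition (1) holds with $c_g=1$.

For a function $f$ on $\mathbb R^d$ and a unit vector $\omega$, let $\mathcal K_Lf(\omega)$ be the supremum of the integral of $|f|$ over tubes of radius 1, length $L$ and direction $\omega$. This is the Kakeya maximal function [14], rescaled. Write $\|\mathcal K_L\|_p$ for its norm from $L^p(\mathbb R^d)$ to $L^p(\mathbb S^{d-1})$, where the sphere carries its uniform probability measure. The *Kakeya maximal exponent* is

$$p_d=\sup\{p\ge1:\ \|\mathcal K_L\|_p\le L^{o(1)}\text{ as }L\to\infty\}.$$

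Testing on a ball of radius $L$ gives $p_d\le d$. The Kakeya maximal function conjecture states that $\|\mathcal K_L\|_d\le L^{o(1)}$. By interpolation with $\|\mathcal K_L\|_\infty=O(L)$, this is equivalent to $p_d=d$.

**Theorem 2.** For the network (9), $V=1/p_d$. One-way chatting with fixed message lengths attains this value. In particular, $V=1/d$ if and only if the Kakeya maximal function conjecture holds in $\mathbb R^d$.

By (8), the value is $1/d$ when the $2d$ coordinates are observed separately. The conjecture therefore says exactly that grouping them does not increase the value of chatting. The bounds $p_d\ge(d+2)/2$ of Wolff [10] and $p_d\ge(4d+3)/7$ of Katz and Tao [15] become the coding converses $V\le2/(d+2)$ and $V\le7/(4d+3)$.

In the plane we can also find the second-order term.

**Theorem 3.** For the network (9) with $d=2$,

$$S(R_c)=\tfrac12R_c+\tfrac12\log R_c+O(1).$$

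### B. Quantizer Design

Call a finite set $E\subset\mathbb R^d$ a *$\Gamma$-codebook of width $w$* if, for every $\theta\in[0,1]^{d-1}$, there are a point $a_\theta$ and a set $\mathcal J_\theta$ of $\Gamma$ integers such that

$$\operatorname{dist}(a_\theta+j\bar\theta,\,E)\le w\quad\text{for all }j\in\mathcal J_\theta.$$

**Lemma 3.** Such a codebook gives one-way codes with fixed message lengths showing that

$$S(\lceil\log|E|\rceil)\ge\log\Gamma-\log(1+\ln\Gamma)-O(1).$$

The constant may depend on $w$, but not on $E$ or $\Gamma$. If each $\mathcal J_\theta$ consists of consecutive integers, the term $\log(1+\ln\Gamma)$ can be omitted.

*Proof:* By shifting $a_\theta$, assume $0\in\mathcal J_\theta$. Then all $\mathcal J_\theta$ lie in one interval $[-L,L]$. Let $\epsilon$ be small in terms of $E$.

We use the standard random covering by translates. Select each integer in $[-L,1/\epsilon+L]$ independently with probability $(\ln\Gamma)/\Gamma$. An integer in $[0,1/\epsilon]$ is missed by the selected translates of $\mathcal J_\theta$ with probability at most $1/\Gamma$. Add the missed integers to the selection. Some outcome is a set $Z_\theta$ with

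$$Z_\theta+\mathcal J_\theta\supseteq\mathbb Z\cap[0,1/\epsilon],\qquad |Z_\theta|\le\frac{2(1+\ln\Gamma)}{\epsilon\Gamma}.$$

For consecutive integers, tiling gives $|Z_\theta|\le2/(\epsilon\Gamma)$.

Sensor 1 quantizes $\theta$ to $\vartheta$ with step $\epsilon$ and writes $\lfloor\tau/\epsilon\rfloor=z+j$, where $z\in Z_\vartheta$ and $j\in\mathcal J_\vartheta$. It sends $\vartheta$ and the index of $z$ to the center. It chats a point $e\in E$ within $w$ of $a_\vartheta+j\bar\vartheta$. Sensor 2 sends the lattice point $m$ nearest to $y/\epsilon+e$, which has $O(\epsilon^{-d})$ possible values.

The center outputs $\vartheta$ and

$$\epsilon(m-a_\vartheta+z\bar\vartheta)=y+\epsilon(z+j)\bar\vartheta+O(\epsilon)=y+\tau\bar\theta+O(\epsilon).$$

Take $\epsilon$ to be a small constant times $\delta$ and compare the total length with (2). ∎

### C. Optimal Performance

The matching converse holds for all interactive protocols.

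**Lemma 4.** For the network (9) and each fixed $p\ge1$,

$$S(R_c)\le R_c/p+\log\|\mathcal K_{C2^{3R_c}}\|_p+O(1),$$

where $C$ depends only on $d$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Lemma 4 gives $V\le1/p_d$. For the other direction, fix $p>p_d$. For some $\gamma>0$ and arbitrarily large $L$, there is $f$ with $\|f\|_p=1$ and $\|\mathcal K_Lf\|_p\ge L^\gamma$. We turn $f$ into a codebook.

For $z\in\mathbb Z^d$, put $F(z)=\int_{z+[0,1)^d}|f|$, so that $\sum_zF(z)^p\le1$. For $E\subset\mathbb Z^d$, let $N_E(\omega)$ be the largest number of its points within $1+\sqrt d$ of a segment of length $L$ and direction $\omega$. Always $N_E=O(L)$.

Cubes with $F\le1/L$ contribute $O(1)$ to any tube. The other cubes fall into $O(\log L)$ dyadic level sets of $F$. One of these, $E=\{\mu<F\le2\mu\}$, satisfies

$$\mu\|N_E\|_p\ge cL^\gamma/\log L,\qquad \mu^p|E|\le1.$$

A dyadic decomposition of the values of $N_E$ then gives $\Gamma$ such that the measure of $\Omega=\{N_E\ge\Gamma\}$ satisfies

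$$\Gamma^p|\Omega|\ge|E|L^{\gamma/2}.\tag{10}$$

In particular, $\Gamma\to\infty$.

Next use the standard device of random rotations. A $1/L$-net of the sphere has $O(L^{d-1})$ points, so $O(\log L/|\Omega|)$ independent rotations of $\Omega$ cover it with positive probability. Let $E'$ be the union of the corresponding rotations of $E$. By (10), $|E'|\le\Gamma^p$ for large $L$.

For each $\theta$, some line $a_\theta+\mathbb R\bar\theta$ passes within $O(1)$ of $\Gamma$ points of one rotated copy. These points are 1-separated, so they lie within $O(1)$ of at least $c\Gamma$ distinct points $a_\theta+j\bar\theta$ with $j\in\mathbb Z$. Thus $E'$ is a $\lfloor c\Gamma\rfloor$-codebook of bounded width. Lemma 3 gives $V\ge1/p$, and we let $p\downarrow p_d$. ∎

*Proof of Theorem 3:* Córdoba's planar estimate [16], [14] is $\|\mathcal K_L\|_2^2=O(\log L)$. Lemma 4 with $p=2$ gives the upper bound.

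Keich [17] gives a bounded planar set that contains a unit segment in every direction and whose $\rho$-neighborhood has area $O(1/\log(1/\rho))$. Dilate it by $2\Gamma$, and let $E$ be the set of lattice points within distance 1 of the result. Then $|E|=O(\Gamma^2/\log\Gamma)$, and $E$ is a $\Gamma$-codebook of width 1 with each $\mathcal J_\theta$ consecutive.

For a small constant $c$, the choice $\Gamma=\lfloor c\sqrt{R_c2^{R_c}}\rfloor$ gives $|E|\le2^{R_c}$. Lemma 3 gives the lower bound. ∎

## V. Conclusions

For scalar sensors and computations satisfying A1–A2, the high-resolution value of broadcast chatting is given by the linear program (4). Its optimizer tells each sensor how precisely to announce its location. For vector sensors, a single quadratic computation already has a value determined by the Kakeya maximal exponent.

We have not treated entropy-constrained codes, chatting rates comparable to $\log(1/\delta)$, or prescribed chatting graphs. Computations with don't-care regions, such as the maximum studied in [1], also fall outside our assumptions.

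## Appendix A: Converse for Scalar Networks

By (2), we may assume $\nu<\infty$.

A *$\beta$-array* consists of numbers $x_n^j$ with $1\le n\le N$ and $0\le j\le\beta_n$. Its *vertices* are $x^\omega=(x_1^{\omega_1},\dots,x_N^{\omega_N})$ for $0\le\omega\le\beta$, and its *corner* is $x^0$. For $r\in(0,1]^N$, it is *$r$-separated* if $|x_n^j-x_n^{j'}|\ge r_n$ whenever $j\ne j'$. Two arrays *$\epsilon$-match* if their values of $g$ differ by at most $\epsilon$ at corresponding vertices. Write $r^{-\beta}=\prod_nr_n^{-\beta_n}$.

**Lemma 5.** There are a cube $Q$ and a constant $C$ with the following property. Let $\beta\in\mathcal B$, and fix an $r$-separated $\beta$-array in $Q$. The corners of the arrays in $Q$ that $\epsilon$-match it form a set of diameter at most $C\epsilon r^{-\beta}$. This set is covered by at most $Cr^{-\beta}$ balls of radius $\epsilon$.

*Proof:* Choose one basis for each $\beta\in\mathcal B$. By analyticity, their Jacobians are all invertible at some interior point $x^*$. Let $Q$ be a small cube around $x^*$.

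Let $\xi_n^j$ be the normal coordinate of $x_n^j$ at $x^0$. By A2, these numbers are $cr_n$-separated for each $n$. Each is a difference of two vertex values of $g^{(n)}$. The corresponding coordinates $\tilde\xi_n^j$ of a matching array therefore differ from them by at most $2\epsilon$. Since $G(x^0,\xi^\omega)=g(x^\omega)$ and $G(\tilde x^0,\tilde\xi^\omega)=g(\tilde x^\omega)$, we obtain

$$|G(\tilde x^0,\xi^\omega)-G(x^0,\xi^\omega)|\le C\epsilon\quad\text{for all }\omega.$$

Suppose the $l$th basis element is a component of $a_{\alpha^l}$. Let $F_l(x)$ be the tensor divided difference of order $\alpha^l$ of that component of $G(x,\cdot)$, using the nodes $\xi_n^0,\dots,\xi_n^{\alpha^l_n}$ in variable $n$. Then

$$|F_l(\tilde x^0)-F_l(x^0)|\le C\epsilon r^{-\alpha^l}.\tag{11}$$

By the Hermite–Genocchi formula, $F_l(x)$ is an average of that component of $\partial_\xi^{\alpha^l}G(x,\xi)/\alpha^l!$ over the convex hull of the nodes, with weights independent of $x$. For small $Q$, the Jacobian of $F=(F_1,\dots,F_N)$ is therefore uniformly close to that of the basis at $x^*$. So $F$ is bi-Lipschitz on $Q$, uniformly over arrays.

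By (11), the images of the matching corners lie in a rectangle with sides $O(\epsilon r^{-\alpha^l})$. Both claims follow because each $r^{-\alpha^l}\ge1$ and their product is $r^{-\beta}$. ∎

Apply Lemma 1 on this cube, and put $K=2^{R_c}$ with $R_c\ge2$. Below, $C_0$ denotes constants depending only on $g$. Constants in $O(\cdot)$ may also depend on $\eta$ and the source density. We take $\delta$ small in terms of these data and $R_c$, uniformly over codes.

*Step 1: Refine the transcript boxes.* Let $\mu$ be normalized counting measure on a grid axis, and let $\mathcal A$ be a side of a transcript box. While $\mu(\mathcal A)\ge\eta/K$, choose a dyadic interval $J$ of the axis that maximizes $\mu(\mathcal A\cap J)\mu(J)^{-\eta}$. Remove the piece $\mathcal A\cap J$ and label it by $J$.

Comparison with the whole axis gives

$$\mu(J)^{1-\eta}\ge\mu(\mathcal A\cap J)\mu(J)^{-\eta}\ge\mu(\mathcal A).$$

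Thus $\mu(J)\ge(\eta/K)^2$, and each piece takes at least a fraction $(\eta/K)^{2\eta}$ of what remains. There are $O(K^{3\eta})$ pieces per side. Their products give $O(K^{1+3N\eta})$ boxes that cover all but a fraction $N\eta$ of the grid. Apply Lemma 2 to these boxes.

By maximality, a dyadic interval of measure $\rho\mu(J)$ contains at most a fraction $\rho^\eta$ of a piece labeled $J$. Two independent uniform points of a remaining side are therefore within $\rho\mu(J)h$ grid steps with probability at most $6\rho^\eta$. Fix a dyadic $\rho$ for which this is at most $\eta$.

From now on, let $X$ be uniform on the union of the remaining boxes. Let $U$ be its box, let $J=(J_1,\dots,J_N)$ be the labels of that box, and put $k_n=\mathrm E\log(1/\mu(J_n))$. The union covers at least half the grid, so $\Pr(J=j)\le2\prod_n\mu(j_n)$. Also, $X$ and $(U,M)$ determine each other. Hence

$$H(J)\ge\sum_nk_n-1,\qquad H(U\mid M)=H(X)-H(M)\ge N\log(1/\delta)-R-O(1).\tag{12}$$

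The logarithm of the number of values of $U$ is at most $(1+3N\eta)R_c+O(1)$.

*Step 2: The center nearly knows the labels.* Call a good point of the union *ambiguous* if another good point of the union, more than $\sqrt\delta$ away, has the same message. We claim that for small $\delta$ at most a fraction $\eta$ of the grid is ambiguous.

Otherwise there are boxes $u,\tilde u$ and a set $\mathcal E\subseteq u$ whose points all have such partners in $\tilde u$. Its density in the grid is at least some $\kappa>0$ independent of $\delta$. Fix $\beta\in\mathcal B$ and draw a $\beta$-array with independent uniform entries from the grid axes. Jensen's inequality, applied once per axis, shows that all its vertices lie in $\mathcal E$ with probability at least $\kappa^{\prod_n(\beta_n+1)}$. Two entries on one axis come within distance $s$ with probability $O(s+\delta)$. So $\mathcal E$ contains an array whose separation is bounded below independently of $\delta$.

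The encoders on $\tilde u$ are injective, so the $n$th coordinate of a partner depends only on the $n$th coordinate of the original point. The partners therefore form an array, and it $2A\delta$-matches the first. Lemma 5 puts the two corners within a constant times $\delta$ of each other. For small $\delta$ this is a contradiction, which proves the claim.

Except with probability $4\eta$, the point $X$ thus lies within $\sqrt\delta$ of a point determined by $M$. Each $J_n$ has one of $O(R_c)$ lengths, all much larger than $\sqrt\delta$. Outside the exceptional event, $M$ leaves only $O(R_c)$ candidates for each $J_n$. Conditioning on whether that event occurs gives

$$H(J\mid M)\le C_0\eta R_c+O(\log R_c).\tag{13}$$

*Step 3: Divide the chatting budget.* Let $M_{-n}$ denote the messages of all sensors except $n$, and put

$$H_0=H(U\mid M,J),\qquad \ell_n=H(M_n\mid M_{-n},J)-H(M_n\mid U).$$

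The messages are independent given $U$, and $U$ determines $J$. Hence $\ell_n=I(U;M_n\mid M_{-n},J)\ge0$. By the chain rule,

$$\sum_n\ell_n\le H(M\mid J)-H(M\mid U)=H(U)-H(J)-H_0.$$

With (12), this gives

$$\sum_n(k_n+\ell_n)\le H(U)-H_0+1.\tag{14}$$

*Step 4: Resample within the box.* Fix $\beta\in\mathcal B$. Draw $\beta_n$ further independent uniform points from the $n$th side of $U$, for each $n$, to form an array with corner $X$. Let $M_n^j$ be their messages, and let $M'$ be the collection of all these messages.

The triple $(U,M_{-n},M_n^j)$ has the same law as $(U,M_{-n},M_n)$. Therefore $H(M_n^j\mid M,J)\le H(M_n\mid M_{-n},J)$. Conditional independence given $U$ now yields

$$I(U;M'\mid M,J)\le\sum_n\beta_n\ell_n.\tag{15}$$

Except with probability $C_0\eta$, every vertex is good and the array is $r$-separated with $r_n=c\rho\mu(J_n)$. The pair $(M,M')$ determines the decoder's output at every vertex. Any two such arrays with the same $(M,M',J)$ therefore $2A\delta$-match. By Lemma 5, these data leave $O(\prod_n\mu(J_n)^{-\beta_n})$ candidates for $X$, and hence for $U$. Conditioning on whether the exceptional event occurs gives

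$$H(U\mid M,M',J)\le\beta\cdot k+C_0\eta R_c+O(1).\tag{16}$$

Add (15) and (16), and minimize over $\beta$. Then (4) and (14) give

$$H_0\le\nu\,(H(U)-H_0)+C_0\eta R_c+O(1).$$

Finally, $H(U\mid M)\le H_0+H(J\mid M)$. Using (12), (13) and the bound on the number of values of $U$, we obtain

$$N\log(1/\delta)-R\le\frac{\nu}{1+\nu}R_c+C_0\eta R_c+O(\log R_c).$$

By (2), the same bound holds for $S(R_c)$. Divide by $R_c$, let $R_c\to\infty$, and then let $\eta\to0$. ∎

## Appendix B: Converse for Dead Reckoning

We prove Lemma 4. Apply Lemmas 1 and 2 to the transcript boxes on the whole cube, with $\eta=1/200$. This leaves at most $K=2^{R_c}$ boxes $\mathcal A_t\times\mathcal Y_t$, containing at least $\frac34h^{2d}$ good points. Distances between values of $y$ are measured in grid steps.

A *cell* is the set of these good points that share a message pair. Within a cell, the values of $g$ differ by less than one grid step. All its points therefore have the same $\theta$. Their values of $y$ are distinct, and any difference of two lies within distance 1 of the line $\mathbb R\bar\theta$.

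For a message $m$ of Sensor 2, let $y_{t,m}$ be its unique preimage in $\mathcal Y_t$, when one exists.

*Step 1: Discard long cells.* Call a cell *long* if two of its values of $y$ are more than $L$ apart, and *short* otherwise. Take $\delta$ small enough that $h\ge L$.

For a long cell with second message $m$, the line $\mathbb R\bar\theta$ passes within 1 of a vector $y_{t,m}-y_{t',m}$ of length greater than $L$. Given $m$, this allows $O(K^2h^{d-1}/L)$ grid values of $\theta$. There are at most $Kh^d$ pairs $(t,y)$, each of which determines $m$, and there are $h$ values of $\tau$. Long cells thus contain $O(K^3h^{2d}/L)$ points.

Take $L$ to be a large constant times $K^3$. Short cells then contain at least $h^{2d}/2$ points. There are at most $2^R$ cells, so convexity gives

$$\sum_{\mathcal C\text{ short}}|\mathcal C|^{p+1}\ge(h^{2d}/2)^{p+1}2^{-pR}.\tag{17}$$

*Step 2: Weight the boxes.* Give each point of box $t$ the weight $w_t=|\mathcal Y_t|/h^d$. For fixed $(\theta,\tau,m)$, each box contributes at most one point. The boxes with $(\theta,\tau)\in\mathcal A_t$ have disjoint sides $\mathcal Y_t$, so their weights sum to at most 1. The points with a given $(\theta,m)$ therefore have total weight at most $h$.

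Define

$$f_m=\max_t\,w_t^{-1/p}\,\mathbf 1_{B(y_{t,m},\,3)},$$

where the maximum is over those $t$ for which $y_{t,m}$ exists. Then

$$\sum_m\|f_m\|_p^p\le C\sum_t|\mathcal Y_t|/w_t\le CKh^d.\tag{18}$$

*Step 3: Apply the maximal function.* Let $\mathcal C$ be a short cell with data $(\theta,m)$, and let $\omega$ be a unit vector within $1/L$ of $\bar\theta/|\bar\theta|$. Center a tube of length $3L$ and direction $\omega$ at one of the cell's values of $y$.

The axis passes within distance 2 of all the others. The tube therefore contains a unit ball inside each corresponding ball of radius 3. These balls have bounded overlap, since their centers are distinct grid points. Summing over the points of the cell, we obtain

$$\sum_{\mathcal C}w^{-1/p}\le C\,\mathcal K_{3L}f_m(\omega).$$

Hölder's inequality now gives

$$|\mathcal C|^{p+1}\le\Big(\sum_{\mathcal C}w^{-1/p}\Big)^p\sum_{\mathcal C}w\le C\big(\mathcal K_{3L}f_m(\omega)\big)^p\sum_{\mathcal C}w.$$

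Sum over the short cells with the given $(\theta,m)$, whose total weight is at most $h$. Then average $\omega$ over a cap of radius $c/h$ around $\bar\theta/|\bar\theta|$. For small $c$, the caps for different grid values of $\theta$ are disjoint. Summing over $\theta$ and $m$ and using (18),

$$\sum_{\mathcal C\text{ short}}|\mathcal C|^{p+1}\le Ch\cdot h^{d-1}\sum_m\|\mathcal K_{3L}f_m\|_p^p\le CKh^{2d}\|\mathcal K_{3L}\|_p^p.$$

Comparison with (17) gives $(h^{2d}2^{-R})^p\le CK\|\mathcal K_{3L}\|_p^p$. Taking logarithms and using (2) proves the lemma. ∎
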